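# A Short Proof of the Optimal Age Scaling of Threshold-ALOHA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the theorem of Yavascan and Uysal on the optimal steady-state Age of Information (AoI) of threshold-ALOHA. In this policy, $n$ identical sources with generate-at-will traffic share a collision channel, and a source transmits with probability $\tau\in(0,1)$ whenever its age is at least $\Gamma$. The known proof shows that the age of one source is asymptotically independent of the number of active sources. We replace that step by an identity valid for every $n$, and we replace the final numerical search by a convexity argument. The optimal values of $\Gamma/n$, $n\tau$ and $\mathrm{AoI}/n$ converge to limits in $(2.202,2.205)$, $(4.675,4.683)$ and $(1.41681,1.41682)$. This corrects the last digit of the published values $2.21$, $4.69$ and $1.4169$. We also prove that the published parameters attain the published AoI.

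**Index Terms.** Threshold-ALOHA, Age of Information, random access, rate conservation, Laplace's method

## I. Introduction

Age of Information (AoI) measures how old the latest update held by a receiver is [3]. When $n$ sources share a collision channel through slotted ALOHA, the best average age grows as $en$ [4]. Threshold-ALOHA, proposed in [2], improves on this by keeping a source silent until its age reaches a threshold $\Gamma$. From then on the source transmits with probability $\tau$ in each slot.

The main theorem of Yavascan and Uysal [1, Thm. 4] states that in a large network the optimal parameters are $\Gamma\approx2.21n$ and $\tau\approx4.69/n$, with average age about $1.4169n$. Much of their proof is spent on the joint distribution of the age of one source and the number of active sources. We show that a single mixed moment of this distribution is enough, and that stationarity gives this moment exactly.

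### A. Main Contributions

- We compute the average age from the identity $\mathbb E[Bp_M]=\mathbb E[M]/n$ (Lemma 2). Here $M$ is the number of active sources, $B$ is the time for which a given source has been active, and $p_M$ is the success probability of an active source.
- We obtain the large network limit in one argument, however many peaks the distribution of $M$ has (Lemma 3).
- We prove optimality over all integers $\Gamma\ge1$ and all $\tau\in(0,1)$, without assuming their order of magnitude (Lemma 4 and Theorem 1).
- We show that the limiting optimum is unique and locate it using tangent inequalities at one point (Proposition 1).

The three decimals in [1, Thm. 4] come from a numerical search, and each is one unit too large in its last place. We therefore prove the theorem with the exact constants, which round to $2.20$, $4.68$ and $1.4168$. The parameters of [1] do attain $1.4169$, which is within $5\cdot10^{-5}$ of the optimum.

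### B. Related Work

Age thresholds have been combined with adaptive transmission probabilities in [5], [6]. For a fixed probability, [7] and the recent mean-field framework [8] give short derivations of an age formula, but both decouple the sources as an approximation.

**Comparison to [1].** The distribution in Lemma 1, the function $f$ in (6), the count of its zeros and the limiting age formula are due to [1]. We prove again what we need of them. The proof in [1], which is also followed in [9], builds a second, "pivoted" Markov chain and establishes asymptotic independence by induction on the age of the pivot. It then proves separate concentration theorems for one and two peaks. None of these steps is needed here. We do not reprove the other results of [1], such as the concentration rate or the extension to exogenous arrivals.

**Origin of the tools.** Our proof of Lemma 1 uses a binary sequence whose next symbol depends on the number of ones among the recent symbols. Stationary distributions that depend only on this number appear in [10], [11]. The identity in Lemma 2 is an instance of the rate conservation principle of queueing theory [12]. Lemma 3 uses Laplace's method, and the Appendix uses the tangent-plane bounds of convex optimization.

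Section II gives the model. Section III contains the analysis and ends with the main theorem. Section IV discusses the constants and Section V concludes. The Appendix solves the deterministic minimization that [1] treats by search.

## II. System Model

There are $n\ge2$ sources and time is slotted. A transmission succeeds if and only if it is the only one in its slot, and it always carries a fresh sample. The age of source $i$ satisfies $A_i[t+1]=1$ if $i$ succeeds in slot $t$, and $A_i[t+1]=A_i[t]+1$ otherwise.

Fix an integer $\Gamma\ge1$ and $\tau\in(0,1)$, and put $D=\Gamma-1$. A source is *active* if its age exceeds $D$. Active sources transmit independently with probability $\tau$, and the others are silent. When $m$ sources are active, the success probabilities of a given active source and of the slot are
$$p_m=\tau(1-\tau)^{m-1},\qquad s_m=mp_m. \tag{1}$$

From any state, $D$ silent slots followed by successes of sources $1,\dots,n$ in turn lead to the age vector $(n,\dots,1)$. This event has probability bounded away from zero, uniformly in the state. The age vector therefore has a unique stationary distribution, which is symmetric in the sources. By the ergodic theorem, the time-average age of each source is almost surely the stationary mean
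$$\Delta=\Delta_n(\Gamma,\tau)=\mathbb E[A_1].$$
All probabilities below refer to the stationary process. We exclude $\tau=1$, for which the long-run behavior can depend on the initial state.

## III. Problem Definition and Analysis

Let $\Delta_n^*=\inf_{\Gamma,\tau}\Delta_n(\Gamma,\tau)$. A sequence $(\Gamma_n,\tau_n)$ is *asymptotically optimal* if $\Delta_n(\Gamma_n,\tau_n)=\Delta_n^*+o(n)$. This includes every sequence of exact minimizers. We seek the limits of $\Delta_n^*/n$, $\Gamma_n/n$ and $n\tau_n$.

### A. Steady State Solution

**Lemma 1.** *The number $M$ of active sources has distribution*
$$\Pr(M=m)\ \propto\ \binom{D}{n-m}w_m,\qquad w_m=\prod_{i=m+1}^{n}\frac{s_i}{1-s_{i-1}},\qquad (n-D)^+\le m\le n. \tag{2}$$

*Proof.* The case $D=0$ is trivial. Otherwise, record the last $D$ slots as a binary word, most recent first, with a one for each success. A source is inactive exactly when it succeeded in one of these slots, and it cannot have succeeded in two of them. So the word has $n-M$ ones, and it evolves as a Markov chain whose next symbol is a one with probability $s_M$. The zero word is reachable from every word, so this chain has a unique stationary distribution.

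Give weight $w_m$ to each word with $n-m$ ones, and put $w_{-1}=0$. By definition, $w_ms_m=w_{m-1}(1-s_{m-1})$. Let $y$ be a word of length $D-1$ with $n-m$ ones. The only possible predecessors of $1y$ and $0y$ are $y0$ and $y1$, so the weights flowing into $1y$ and $0y$ are
$$w_ms_m+w_{m-1}s_{m-1}=w_{m-1},\qquad w_m(1-s_m)+w_{m-1}(1-s_{m-1})=w_m.$$
Hence the weights are stationary. Counting words gives (2). ∎

### B. Age of a Single Source

Write $A=A_1$ and $B=(A-D)^+$. Let $\kappa=\mathbb E[M]/n$, which equals $\Pr(A>D)$ by symmetry. Let $\eta=\mathbb E[s_M]$ be the throughput.

**Lemma 2.** *We have $\Gamma\le n/\eta\le2\Delta$ and $\mathbb E[B^2]\le2/p_n^2$. Moreover,*
$$\Delta=(1-\kappa)\frac\Gamma2+\kappa D+\mathbb E[B], \tag{3}$$
$$\mathbb E[B\,p_M]=\kappa. \tag{4}$$

*Proof.* Age $a+1$ can only follow age $a$, and it always does so when $a\le D$. Thus $\Pr(A=a)$ is nonincreasing in $a$ and equals $\eta/n$ for $1\le a\le\Gamma$. This gives $\Gamma\eta/n\le1$. It also gives $\Pr(A>y)\ge1-y\eta/n$ for $y\ge0$, which integrates to $\Delta\ge n/(2\eta)$.

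Given $A\le D$, the age is uniform on $\{1,\dots,D\}$. Since $A=\min(A,D)+B$, this proves (3).

If $B>j$, the source was active and did not succeed in each of the last $j$ slots. So $\Pr(B>j)\le(1-p_n)^j$, and $\mathbb E[B^2]\le2/p_n^2$.

Finally,
$$B[t+1]=B[t]-B[t]\,\mathbf 1\{\text{source 1 succeeds in slot }t\}+\mathbf 1\{A[t+1]>D\}.$$
Take expectations and cancel $\mathbb E[B]$ to obtain (4). ∎

### C. Large Network Asymptotics

Define
$$S(y)=ye^{-y},\qquad \lambda(q)=\ln\frac q{1-q},\qquad h(q)=-q\ln q-(1-q)\ln(1-q).$$
For $r\ge0$ and $\alpha>0$, let
$$F_{r,\alpha}(x)=r\,h\Big(\frac{1-x}r\Big)+\int_x^1\lambda(S(\alpha y))\,dy,\qquad (1-r)^+\le x\le1. \tag{5}$$
For $r=0$ the domain is $\{1\}$ and we set $F=0$. For $r>0$, the function $F$ is continuous, and in the interior of its domain it has derivative
$$f(x)=\lambda\Big(\frac{1-x}r\Big)-\lambda(S(\alpha x)). \tag{6}$$
The limiting age will be expressed through
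$$\ell(r,\alpha,k)=\frac{r(1+k)}2+\frac{ke^{\alpha k}}\alpha, \tag{7}$$
which is increasing in $k$.

**Lemma 3.** *Suppose $\Gamma/n\to r\in[0,\infty)$ and $n\tau\to\alpha\in(0,\infty)$. Let $k_-$ and $k_+$ be the smallest and largest global maximizers of $F_{r,\alpha}$. Then*
$$\ell(r,\alpha,k_-)\le\liminf\frac\Delta n\le\limsup\frac\Delta n\le\ell(r,\alpha,k_+).$$

*Proof.* Uniformly in $m\le n$ we have $np_m=\alpha e^{-\alpha m/n}(1+o(1))$, and hence $s_m=S(\alpha m/n)(1+o(1))$. If $m/n\to x$ within the range of (2), Stirling's formula and Riemann sums give
$$\frac1n\ln\Big[\binom D{n-m}w_m\Big]\to F(x).$$
The only unbounded term in the integrand of (5) is $\ln y$. It is monotone and integrable, so its Riemann sums also converge.

Fix $\epsilon>0$ and let $\Omega=\{k_--\epsilon\le M/n\le k_++\epsilon\}$. By compactness, the terms of (2) outside $\Omega$ are uniformly exponentially smaller than the largest term. There are at most $n+1$ terms, so $\Pr(\Omega)\to1$. In particular, all limit points of $\kappa$ lie in $[k_-,k_+]$.

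Lemma 2 gives $\mathbb E[(B/n)^2]=O(1)$, so $\mathbb E[(B/n)\mathbf 1_{\Omega^c}]\to0$ by the Cauchy–Schwarz inequality. Since $np_M$ is bounded, (4) yields
$$\alpha e^{-\alpha(k_++\epsilon)}\frac{\mathbb E[B]}n-o(1)\ \le\ \kappa\ \le\ \alpha e^{-\alpha(k_--\epsilon)}\frac{\mathbb E[B]}n+o(1).$$
As $\epsilon$ is arbitrary, all limit points of $\mathbb E[B]/n$ lie between $k_-e^{\alpha k_-}/\alpha$ and $k_+e^{\alpha k_+}/\alpha$. The claim now follows from (3), which reads
$$\frac\Delta n=\frac{r(1+\kappa)}2+\frac{\mathbb E[B]}n+o(1). \tag{8}$$
∎

The next lemma shows that no other scaling of the parameters can be optimal.

**Lemma 4.** *If $n\to\infty$ with $\Delta\le3n$, then $\Gamma\le6n$, $n\tau\ge1/6$, and $n\tau$ is bounded.*

*Proof.* Lemma 2 gives $\Gamma\le6n$ and $\eta\ge1/6$, and clearly $n\tau\ge\eta$. Suppose $n\tau\to\infty$ along a subsequence. Then
$$\sigma:=\max_{n/2\le i\le n}s_i\le n\tau e^{1-n\tau/2}\to0.$$
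The factor $s_i/(1-s_{i-1})$ equals $\tau$ for $i=1$ and $2\tau$ for $i=2$. For $i\ge3$ it is at most $2s_i$, because $s_j\le(1-1/j)^{j-1}\le1/2$ for $j\ge2$. So $w_m\le2^n\sigma^{n/2}$ when $m<n/2$ and $n\ge4$.

The binomial coefficients in (2) sum to at most $2^{6n}$, and the term $m=n$ equals $1$. Therefore
$$\eta\le\sigma+\Pr(M<n/2)\le\sigma+2^{7n}\sigma^{n/2}\to0,$$
a contradiction. ∎

### D. Optimal Average AoI in the Large Network Limit

Call $(r,\alpha,k)$ *admissible* if $r\ge0$, $\alpha>0$ and $k$ is a global maximizer of $F_{r,\alpha}$. Let $L^*$ be the infimum of $\ell$ over admissible triples. The following statement concerns only the explicit functions (5) and (7).

**Proposition 1.**

*(i) At most one admissible triple $(r^*,\alpha^*,k^*)$ attains $L^*$. If it exists, then*
$$2.202<r^*<2.205,\qquad 4.675<\alpha^*<4.683,\qquad 1.41681<L^*<1.41682. \tag{9}$$

*(ii) $F_{2.21,\,4.69}$ has a unique global maximizer $k$, and $1.41685<\ell(2.21,4.69,k)<1.41686$.*

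*Proof.* See the Appendix. ∎

**Theorem 1.** *The infimum $L^*$ is attained at a unique admissible triple $(r^*,\alpha^*,k^*)$, and (9) holds. For threshold-ALOHA optimized over integers $\Gamma\ge1$ and $\tau\in(0,1)$, every asymptotically optimal sequence satisfies*
$$\lim_{n\to\infty}\frac{\Gamma_n}n=r^*,\qquad \lim_{n\to\infty}n\tau_n=\alpha^*,$$
*and the optimal average age satisfies*
$$\lim_{n\to\infty}\frac{\Delta_n^*}n=L^*.$$
*If instead $\Gamma/n\to2.21$ and $n\tau\to4.69$, then $\Delta/n$ converges to a limit that rounds to $1.4169$ and exceeds $L^*$ by less than $5\cdot10^{-5}$.*

*Proof.* *Upper bound.* Let $(r,\alpha,k)$ be admissible and let $r'>r$. The function $f$ is strictly decreasing in $r$, so for $x>k$,
$$F_{r',\alpha}(x)-F_{r',\alpha}(k)<F_{r,\alpha}(x)-F_{r,\alpha}(k)\le0.$$
Thus no maximizer of $F_{r',\alpha}$ exceeds $k$. Lemma 3 with $\Gamma=\lceil r'n\rceil$ and $\tau=\alpha/n$ gives $\limsup\Delta_n^*/n\le\ell(r',\alpha,k)$. Letting $r'\downarrow r$ and taking the infimum gives $\limsup\Delta_n^*/n\le L^*$.

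*Lower bound and convergence.* Since $L^*\le\ell(0,1,1)=e<3$, Lemma 4 applies to any asymptotically optimal sequence. Every subsequence therefore has a further subsequence along which $\Gamma_n/n\to r\in[0,6]$ and $n\tau_n\to\alpha\in(0,\infty)$. Along it, Lemma 3 gives
$$L^*\le\ell(r,\alpha,k_-)\le\liminf\frac{\Delta_n^*}n\le\limsup\frac{\Delta_n^*}n\le L^*.$$
So $(r,\alpha,k_-)$ attains $L^*$. By Proposition 1(i), this triple does not depend on the subsequence, which proves the three limits.

The last assertion follows from Lemma 3, Proposition 1(ii) and (9). ∎

## IV. Discussion

Along an asymptotically optimal sequence, the proof of Lemma 3 bounds each of the two terms in (8) from below, asymptotically, by its value at $k^*$. Their sum tends to $L^*$, so $\kappa\to k^*$. The throughput $\eta=n(1-\kappa)/D$ then tends to $(1-k^*)/r^*$.

The bounds in the Appendix give $k^*\approx0.19$ and a limiting throughput of about $0.366$. The conclusions of [1] are therefore unaffected by the correction to the constants. About a fifth of the sources are active, the age is nearly half that of slotted ALOHA, and the throughput is within $1\%$ of $e^{-1}$.

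## V. Conclusion and Future Directions

The large network age of threshold-ALOHA follows from the distribution (2) and the identity (4), with no independence property of the sources. The derivations of (2) and (4) rest on symmetry and on the success probability being a function of the number of active sources. They may therefore also shorten the analysis of variants such as [9]. Our results concern the steady state only, and they do not bound the time needed to reach it.

## Appendix: Proof of Proposition 1

**Step 1: Convexity.** Let $r>0$. The function $f$ tends to $+\infty$ at the left end of its domain and to $-\infty$ at the right end. So a maximizer $k$ of $F$ is a zero of $f$, that is, $(1-k)/r=S(\alpha k)$. Triples with $f(k)=0$ are parametrized by $G,\beta>0$ through
$$\alpha=G+\beta,\qquad k=G/\alpha,\qquad r=(1-k)e^v,\qquad\text{where } v=G-\ln G.$$
For such triples (7) becomes $\ell=(1+k^2)e^v/2$, or
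$$\ln(2\ell)=v+\psi(\ln G-\ln\beta),\qquad \psi(t)=\ln\big(1+(1+e^{-t})^{-2}\big). \tag{10}$$
The derivative $\psi'=2k^2(1-k)/(1+k^2)$ is positive, and it increases with $k$ for $k\le1/2$. So $\psi$ is increasing, and it is convex for $t\le0$.

Put $\varphi(y)=-\lambda(S(y))=\ln(e^y/y-1)$. For $0\le z\le1$, integrating (6) gives $F(k+(1-k)z)-F(k)=(1-k)H$, where
$$H(v,G,\beta;z)=\int_0^z\Big[\lambda\big((1-\zeta)e^{-v}\big)+\varphi(G+\beta\zeta)\Big]d\zeta. \tag{11}$$
An admissible triple has $H\le0$ for all $z$. The converse holds if $G<1$, because $f$ is then positive to the left of $k$.

For fixed $z$, the function $H$ is convex in $(v,G,\beta)$, regarded as independent positive variables. Indeed, $\lambda(ce^{-v})=\ln c-v+\sum_{j\ge1}c^je^{-jv}/j$ is convex in $v$. Also, $\varphi''(y)$ has the sign of $1-(y^3-2y^2+2y)e^{-y}$. The subtracted function vanishes at $0$ and $\infty$ and is below $0.8$ at its critical points $1$ and $2\pm\sqrt2$. Hence $\varphi$ is convex.

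It follows that every admissible $(v',G',\beta')$ satisfies
$$0\ \ge\ H+H_v\,(v'-v)+H_G\,(G'-G)+H_\beta\,(\beta'-\beta), \tag{12}$$
where $H$ and its partial derivatives are taken at any base point $(v,G,\beta;z)$.

We use base points with $v=G-\ln G$ at which $z>0$ is a zero of the integrand in (11). With $g=G+\beta z$, this means $S(g)=(1-z)S(G)$. Direct integration gives
$$
\begin{aligned}
\beta H&=\int_G^g\varphi-\beta e^v\big[h(S(G))-h(S(g))\big], &\qquad H_v&=-e^v\ln\frac{1-S(g)}{1-S(G)},\\
\beta H_G&=\varphi(g)-\varphi(G), &\qquad \beta^2H_\beta&=\int_G^g\big[\varphi(g)-\varphi(y)\big]dy.
\end{aligned} \tag{13}
$$
Since $\varphi(g)>\varphi(G)$ and $\varphi$ is convex, both $H_G$ and $H_\beta$ are positive.

**Step 2: Two admissible points.** Table I lists two base points. The bold entries are exact and define the points. At $P_0$, this means $z=1-S(g)/S(G)$ and $\beta=(g-G)/z$. At $P_1$, the numbers $G/\alpha$ and $g/\alpha$ are zeros of $f$.

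| | $P_0$ | $P_1$ |
|---|---|---|
| $r$ | 2.203643 | **2.21** |
| $\alpha$ | 4.679355 | **4.69** |
| $G$ | **0.9044** | 0.898142 |
| $g$ | **3.8078** | 3.824978 |
| $\int_G^g\varphi$ | 3.786044 | 3.830526 |
| $\beta e^v[h(S(G))-h(S(g))]$ | 3.786061 | 3.830559 |
| $\ell$ | 1.416814 | 1.416853 |

*Table I: Two base points. All entries are accurate to $10^{-6}$.*

To check the integrals, write $\varphi(y)=y-\ln y-\sum_{j\ge1}S(y)^j/j$. Each term has an elementary primitive. Since $S\le1/e$, the terms with $j>15$ contribute less than $10^{-7}$.

The sign of $f(y/\alpha)$ is that of
$$\chi(y)=\ln(\alpha-y)+y-\ln y-\ln(\alpha r).$$
The derivative $\chi'(y)=1-\alpha/(y(\alpha-y))$ has at most two zeros, so $\chi$ has at most three. In both columns, $G$ and $g$ are zeros of $\chi$ with $y(\alpha-y)<3.5<\alpha$, so $\chi'<0$ there. Hence $G/\alpha$ and $g/\alpha$ are the only local maxima of $F$.

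The table and (13) show that $H<0$ in both columns, so $G/\alpha$ is the unique global maximizer. This proves (ii) and shows that $P_0$ is admissible.

**Step 3: Location of a minimizer.** Give the values at $P_0$ the subscript $0$. At this point $-5.1\cdot10^{-6}<H<0$ and, to the digits shown,
$$H_v=-1.003956,\qquad H_G=0.485675,\qquad \beta_0H_\beta=0.829449,\qquad \gamma:=\psi'=0.0581002.$$

A minimizer has $\ell\le\ell_0<1.417$. It has $r>0$, since $\ell(0,\alpha,1)\ge e$. It has $k<0.21$, since $v\ge1$. For such a minimizer put
$$u=\ln\frac G{G_0},\qquad b=\ln\frac\beta{\beta_0},\qquad R=e^u-1-u\ge0,\qquad d=\ln\frac{\ell_0}\ell\ge0.$$
Then $G-G_0=G_0(u+R)$, $v-v_0=G_0(u+R)-u$ and $\beta-\beta_0\ge\beta_0b$. Substituting these into (12) at $P_0$ gives
$$b\le7\cdot10^{-6}+0.57R-c_1u,\qquad c_1=\frac{(H_v+H_G)G_0-H_v}{\beta_0H_\beta}. \tag{14}$$
The convexity of $\psi$ in (10) gives $-d\ge v-v_0+\gamma(u-b)$, and so
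$$b\ge15.5R-c_2u+\frac d\gamma,\qquad c_2=\frac{1-G_0-\gamma}\gamma. \tag{15}$$
Both $c_1$ and $c_2$ lie in $(0.64525,0.64545)$. Combining (14) and (15),
$$14.9R+\frac d\gamma\le7\cdot10^{-6}+2\cdot10^{-4}|u|. \tag{16}$$

Suppose $|u|\ge10^{-3}$. Since $R$ is convex in $u$ and vanishes at $0$, we have $R\ge4.99\cdot10^{-4}|u|$. The left side of (16) then exceeds $7.4\cdot10^{-3}|u|$, while the right side is at most $7.2\cdot10^{-3}|u|$. This is impossible, so $|u|<10^{-3}$.

Now (14)–(16) give $|b|<7\cdot10^{-4}$ and $d<5\cdot10^{-7}$. Using $\alpha=G+\beta$ and $\ln r=v+\ln(1-k)$, we obtain
$$|\alpha-\alpha_0|<0.0036,\qquad \Big|\ln\frac r{r_0}\Big|\le|v-v_0|+0.21\,|u-b|<5\cdot10^{-4}.$$
With Table I, these bounds give (9).

**Step 4: Uniqueness.** Suppose $(G_1,\beta_1)$ and $(G_2,\beta_2)$ are distinct minimizers. Then $G_1\ne G_2$ by (10), and $G_1,G_2<1$ by Step 3. Define a third point, with $G<1$, by
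$$v=\frac{v_1+v_2}2,\qquad \beta=\sqrt{\beta_1\beta_2}.$$
For $G<1$, $v$ is a decreasing and strictly convex function of $\ln G$. So $G<\sqrt{G_1G_2}$. By (10) and the properties of $\psi$, the third point has $\ell<L^*$, and therefore it is not admissible.

Its function $H$ thus has a positive maximum at some $z\in(0,1)$, where the integrand of (11) vanishes. Apply (12) at this base point to both minimizers and average:
$$0\ \ge\ H+H_G\Big(\frac{G_1+G_2}2-G\Big)+H_\beta\Big(\frac{\beta_1+\beta_2}2-\beta\Big).$$
The first term on the right is positive and the other two are nonnegative. This contradiction completes the proof of (i). ∎

## References

[1] O. T. Yavascan and E. Uysal, "Analysis of slotted ALOHA with an age threshold," *IEEE J. Sel. Areas Commun.*, vol. 39, no. 5, pp. 1456–1470, 2021. arXiv:2007.09197.

[2] D. C. Atabay, E. Uysal, and O. Kaya, "Improving age of information in random access channels," in *Proc. IEEE INFOCOM Workshops*, 2020, pp. 912–917.

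[3] S. Kaul, R. Yates, and M. Gruteser, "Real-time status: How often should one update?" in *Proc. IEEE INFOCOM*, 2012.

[4] R. D. Yates and S. K. Kaul, "Status updates over unreliable multiaccess channels," in *Proc. IEEE ISIT*, 2017.

[5] X. Chen, K. Gatsis, H. Hassani, and S. Saeedi Bidokhti, "Age of information in random access channels," *IEEE Trans. Inf. Theory*, vol. 68, no. 10, pp. 6548–6568, 2022.

[6] A. Topbas, A. Li, and E. T. Ceran, "Self-adaptive threshold ALOHA," arXiv:2609.14800, 2026.

[7] H. Chen, Y. Gu, and S.-C. Liew, "Age-of-information dependent random access for massive IoT networks," arXiv:2001.04780, 2020.

[8] Y. Chen, S. Fan, Z. Zhao, I-H. Hou, and I. Kadota, "Analysis and optimization of age of information in large-scale random access networks," arXiv:2610.27612, 2026.

[9] M. Ahmetoglu, O. T. Yavascan, and E. Uysal, "MiSTA: An age-optimized slotted ALOHA protocol," arXiv:2105.05129, 2021.

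[10] O. V. Usatenko, V. A. Yampol'skii, K. E. Kechedzhy, and S. S. Mel'nyk, "Symbolic stochastic dynamical systems viewed as binary N-step Markov chains," arXiv:physics/0307117, 2003.

[11] R. G. Pinsky, "The speed of a random walk excited by its recent history," arXiv:1305.7242, 2013.

[12] M. Miyazawa, "Rate conservation laws: A survey," *Queueing Systems*, vol. 15, pp. 1–58, 1994.
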